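\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aadm}{\mathscr{A}_{\rm adm}}
\newcommand{\Anu}{\mathscr{A}_{\nu}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}
\noindent\rule{\textwidth}{1pt}

\vspace*{5mm}
\noindent{\bf\large An elementary proof of the weak optimality principle for\\[2mm]
weighted local minima over an infinite time horizon}

\vspace*{12mm}
\noindent{\bf Preface}\\[2mm]
This note gives a short proof of the weak optimality principle of Tauchnitz
\cite[Theorem~3.1]{T}. The principle concerns infinite horizon problems with a convex
control set, a free right endpoint and no state constraints. It assumes weighted bounds on
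the data and a contraction condition $q<1$. We observe that the contraction condition
bounds the mean growth rate of the linearized dynamics. Gronwall's inequality and dominated
convergence then suffice, and no multiplier rule is needed. The argument also yields the
normal form and an explicit adjoint, for which \cite{T} requires a further assumption.

One correction is unavoidable. The proof in \cite{T} uses local minimality in a weighted
space of continuous functions, whereas the printed statement assumes less. The printed
statement is false, as a scalar linear example shows. We prove all its conclusions under
the minimality that the proof in \cite{T} uses. If only trajectories in the weighted Sobolev
space of \cite{T} may compete, and their distance is still measured in the weighted
supremum norm, the same argument works for $q<1/2$. This constant is sharp.\\[4mm]

\tableofcontents

\section{Weak local minima over an infinite time horizon}

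Models of economic growth lead to control problems on the half-line. The adjoint equation
carries over from bounded intervals, but the boundary condition for the adjoint does not:
Halkin \cite{Halkin} showed that the usual transversality condition and normality can both
fail, even with a free right endpoint.

Necessary conditions for weak extrema on the half-line go back to Brodskii \cite{Brodskii}.
Pickenhain \cite{Pickenhain} obtained transversality conditions for linear dynamics by
working in weighted Sobolev spaces. Tauchnitz \cite{T} treated nonlinear dynamics in this
setting; see also \cite[Chapter~5]{TBook}. He first proves a multiplier rule in Banach
spaces, by means of Lyusternik's theorem and separation. He then verifies its
differentiability and range hypotheses, and recovers the adjoint from a measure given by the
Riesz representation theorem. We know of no other proof of his principle.

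A second line of work starts from an explicit adjoint. The Cauchy-type formula
(\ref{cauchy}) below is due to Aseev \& Kryazhimskii \cite{AK}. Aseev \& Veliov
\cite{AV12,AV14} obtained maximum principles in normal form with this adjoint, when the
discounting dominates the growth of perturbed trajectories; see also Belyakov
\cite{Belyakov}. This is the work closest to ours in method. It does not apply directly to
a weak local minimum, because needle variations are not small in $L_\infty$. In discrete
time, Dom\'inguez Corella \& Hern\'andez-Lerma \cite{DH} combine the explicit adjoint with
directional variations, under a hypothesis of uniform convergence.

From \cite{AK,AV12,AV14} we take the formula for the adjoint and the plan of testing it by a
direct variation. We also use the classical expression of the cost increment through the
Pontryagin function, which is associated with Rozonoer \cite{Rozonoer}. What we add is the
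estimate (\ref{mean}), which makes these tools available under the hypotheses of \cite{T},
and the clarification of which minimality the principle needs. Numbered references to
\cite{T} follow its revision of July 2018.

\section{The problem}\label{secproblem}

For $f:\R\times\R^n\times\R^m\to\R$ and $\varphi:\R\times\R^n\times\R^m\to\R^n$ consider
\begin{align}
& J(x,u)=\int_0^\infty \omega(t) f\big(t,x(t),u(t)\big)\,dt\to\inf, \label{P1}\\
& \dot x(t)=\varphi\big(t,x(t),u(t)\big),\qquad x(0)=x_0, \label{P2}\\
& u(t)\in U\subseteq\R^m,\qquad U \text{ nonempty and convex}. \label{P3}
\end{align}
Vectors carry the Euclidean norm and matrices the operator norm. The standing assumption is:
\begin{enumerate}
\item[(A$_0$)] $\omega\in L_1(\R_+,\R_+)$, and $\nu(t)=e^{-at}$ with $a>0$.
\end{enumerate}
For a weight $\rho$, let $L_2(\rho)$ be the space of functions $x:\R_+\to\R^n$ with
$\int_0^\infty\|x\|^2\rho\,dt<\infty$. The space $W^1_2(\nu)$ consists of the locally
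absolutely continuous $x$ with $x,\dot x\in L_2(\nu)$. The space $C_0(\nu)$ consists of the
continuous $x$ with $\nu(t)x(t)\to0$, and its norm is
$\|x\|_{\infty,\nu}=\sup_t\nu(t)\|x(t)\|$.

If $x\in W^1_2(\nu)$, then $\nu\|x\|^2$ has the integrable derivative
$2\nu\langle x,\dot x\rangle-a\nu\|x\|^2$ and is therefore bounded. Thus
\begin{equation}\label{sobolev}
x\in W^1_2(\nu)\quad\Rightarrow\quad \|x(t)\|=O(e^{at/2})\quad\Rightarrow\quad x\in C_0(\nu).
\end{equation}

A \emph{process} is a pair $(x,u)$ such that $u\in L_\infty(\R_+,U)$, $x$ is a
Carath\'eodory solution of (\ref{P2}) on $\R_+$, and the integrand in (\ref{P1}) is Lebesgue
integrable. Let $\Aadm$ be the set of processes with $x\in W^1_2(\nu)$, and $\Anu$ the set
of those with $x\in C_0(\nu)$. By (\ref{sobolev}), $\Aadm\subseteq\Anu$.

Fix $(x_*,u_*)\in\Aadm$. Square brackets denote evaluation along this process, as in
$f_x[t]=f_x(t,x_*(t),u_*(t))$, and we put $A(t)=\varphi_x[t]$. For some $\gamma>0$, the data
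are to satisfy the following on the tube
\[
U_{\gamma,\nu}=\big\{(t,x,u)\,\big|\,t\ge0,\ \nu(t)\|x-x_*(t)\|\le\gamma,\ \|u-u_*(t)\|\le\gamma\big\}.
\]
\begin{enumerate}
\item[(A$_1$)] $f$ and $\varphi$ are continuously differentiable on the closure of $U_{\gamma,\nu}$.
\item[(A$_2$)] There are $C_0>0$ and a function $L\ge0$ with $\omega L\in L_1(\R_+)$ such that, on $U_{\gamma,\nu}$,
\begin{gather*}
|f|\le L(t),\quad \|f_u\|\le L(t),\quad \|f_x\|\le L(t)\nu(t),\quad
\|\varphi_x\|\le C_0,\quad\|\varphi_u\|\le C_0,\\
\big\|\varphi_x\big(t,x,u_*(t)\big)-A(t)\big\|\le C_0\,\nu(t)\|x-x_*(t)\|.
\end{gather*}
\end{enumerate}
These conditions hold for every element of the class $\mathscr{A}_{\rm Lip}$ of \cite{T}.
We do not need the other conditions in the definition of that class. Both (A$_1$) and
(A$_2$) persist, with the same $C_0$ and $L$, when $\gamma$ is decreased.

We call $(x_*,u_*)$ a \emph{weak $\nu$-local minimum in} a set $\mathscr{A}$ of processes if,
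for some $\delta>0$,
\[
J(x,u)\ge J(x_*,u_*)\quad\text{for all }(x,u)\in\mathscr{A}\text{ with }
\|x-x_*\|_{\infty,\nu}\le\delta,\ \|u-u_*\|_{L_\infty}\le\delta .
\]
With $\|x-x_*\|_\infty$ in place of $\|x-x_*\|_{\infty,\nu}$, we speak of an
\emph{unweighted} weak local minimum.

\section{The weak optimality principle}

\subsection{Necessary optimality conditions}

The Pontryagin function is
$H(t,x,u,p,\lambda_0)=\langle p,\varphi(t,x,u)\rangle-\lambda_0\,\omega(t)f(t,x,u)$,
and the contraction constant is
\[
q=\sup_{t\ge0}\int_0^t\frac{\nu(t)}{\nu(s)}\,\|A(s)\|\,ds .
\]

\begin{theorem}\label{main}
Let $(x_*,u_*)\in\Aadm$ and let {\rm(A$_0$)--(A$_2$)} hold. In problem
{\rm(\ref{P1})--(\ref{P3})}, suppose that
\begin{enumerate}
\item[\rm(i)] $q<1$ and $(x_*,u_*)$ is a weak $\nu$-local minimum in $\Anu$, or
\item[\rm(ii)] $q<1/2$ and $(x_*,u_*)$ is a weak $\nu$-local minimum in $\Aadm$.
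\end{enumerate}
Then there is a locally absolutely continuous $p\in L_2(\nu^{-1})$ such that, with $\lambda_0=1$,
\begin{enumerate}
\item[\rm(a)] the adjoint equation
\begin{equation}\label{adj}
\dot p(t)=-A^T(t)p(t)+\lambda_0\,\omega(t)f_x[t]
\end{equation}
holds almost everywhere, together with the transversality conditions
\begin{equation}\label{trans}
\lim_{t\to\infty}\|p(t)\|^2\nu^{-1}(t)=0,\qquad
\lim_{t\to\infty}\langle p(t),x(t)\rangle=0\quad\text{for all }x\in W^1_2(\nu);
\end{equation}
\item[\rm(b)] for almost every $t\ge0$ and all $u\in U$,
\begin{equation}\label{vi}
\big\langle H_u\big(t,x_*(t),u_*(t),p(t),\lambda_0\big),\,u-u_*(t)\big\rangle\le0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Case (i) is the principle as it is established in \cite{T}, with $\lambda_0=1$ in place of
$(\lambda_0,p)\neq0$. The proof there applies a multiplier rule to a local minimizer of
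problem \cite[(3.6)]{T}, which is posed in $C_0(\nu)\times L_\infty$. Such a minimizer is
precisely a weak $\nu$-local minimum in $\Anu$.

The printed statement assumes only an unweighted weak local minimum in $\Aadm$, and the end
of \cite[Section~2]{T} mentions the $\nu$-local notion in $\Aadm$. By the next example,
neither is sufficient under $q<1$. \hfill$\square$
\end{remark}

\begin{example}\label{counter}
Let $a\ge2$ and consider
\[
J(x,u)=\int_0^\infty e^{-t}u(t)\,dt\to\inf,\qquad \dot x=x+u,\quad x(0)=0,\quad u(t)\in[-1,1],
\]
with $\omega(t)=e^{-t}$ and $(x_*,u_*)=(0,0)$. The functions $f=u$ and $\varphi=x+u$ are
linear. All bounds in (A$_2$), including the additional ones in \cite{T}, hold with
$\gamma=1$ and $L=C_0=2$. Moreover $q=1/a<1$.

There are no nontrivial multipliers. Indeed, (\ref{adj}) gives $p(t)=ce^{-t}$, so
$|p(t)|^2\nu^{-1}(t)=c^2e^{(a-2)t}$, and (\ref{trans}) forces $c=0$. Then (\ref{vi}) reads
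$-\lambda_0e^{-t}u\le0$ for all $u\in[-1,1]$, so $\lambda_0=0$.

On the other hand, every process satisfies
\[
e^{-t}x(t)=\int_0^te^{-s}u(s)\,ds\to J(x,u)\qquad(t\to\infty).
\]
Hence $J=0$ whenever $x$ is bounded, and $(0,0)$ is an unweighted weak local minimum for
every $a\ge2$. For $a=2$, membership in $\Aadm$ makes $e^{-t}x(t)$ square integrable, which
again forces $J=0$. In this case $(0,0)$ is even a global minimum in $\Aadm$, and $q=1/2$.
So the inequality in (ii) cannot be relaxed to $q\le1/2$. \hfill$\square$
\end{example}

\subsection{Proof of the necessary optimality conditions}\label{secproof}

We use two textbook facts on differential equations; see \cite[Chapter~I]{Hale}. First,
suppose the right-hand side is measurable in $t$, continuous in $x$ and bounded on compact
subsets of an open region. Then a solution exists locally and can be continued as long as
its graph stays in a compact subset. Second, we have Gronwall's inequality: if $y$ is
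absolutely continuous and $\|\dot y\|\le\alpha\|y\|+\beta$ on $[\tau,t]$ with integrable
$\alpha,\beta\ge0$, then
\[
\|y(t)\|\le\|y(\tau)\|\,e^{\int_\tau^t\alpha}+\int_\tau^te^{\int_s^t\alpha}\beta(s)\,ds .
\]

\medskip\noindent{\bf Step 1: The growth rate.}
The function $k(t)=\int_0^te^{-a(t-s)}\|A(s)\|\,ds$ satisfies $0\le k\le q<1$ and
$\|A\|=\dot k+ak$ almost everywhere. Integration gives
\begin{equation}\label{mean}
\int_s^t\|A(r)\|\,dr\le 1+aq\,(t-s),\qquad 0\le s\le t .
\end{equation}

\medskip\noindent{\bf Step 2: The adjoint.}
Let $Z$ be the fundamental matrix of $\dot z=-A^T(t)z$ with $Z(0)=I$. By (\ref{mean}) and
Gronwall's inequality in reversed time, $\|Z(t)Z^{-1}(s)\|\le e^{1+a(s-t)}$ for $t\le s$.
Since $\|f_x[s]\|\le L(s)e^{-as}$, the integral in
\begin{equation}\label{cauchy}
p(t)=-Z(t)\int_t^\infty\omega(s)Z^{-1}(s)f_x[s]\,ds
\end{equation}
converges absolutely, and
\begin{equation}\label{pbound}
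\|p(t)\|\le M\nu(t),\qquad M=e\,\|\omega L\|_{L_1}.
\end{equation}
Differentiating (\ref{cauchy}) gives (\ref{adj}) with $\lambda_0=1$. The bound
$\|p\|^2\nu^{-1}\le M^2\nu$ gives $p\in L_2(\nu^{-1})$ and the first limit in (\ref{trans}).
The second limit follows from (\ref{pbound}) and (\ref{sobolev}). This proves (a).

\medskip\noindent{\bf Step 3: The comparison processes.}
Decrease $\gamma$ so that $b:=aq+C_0\gamma$ satisfies $b<a$ in case (i) and $b<a/2$ in case
(ii). Given $v\in L_\infty(\R_+,U)$, put
\[
w=v-u_*,\qquad N=\|w\|_{L_\infty},\qquad K=eC_0N/b,\qquad u_\eps=u_*+\eps w,
\]
where $0<\eps\le1$ and $\eps(K+N)<\gamma$. By convexity, $u_\eps$ takes values in $U$.

Let $x_\eps=x_*+\xi_\eps$ be a local solution of (\ref{P2}) for the control $u_\eps$. By
(A$_2$), on the tube we have $\|\varphi_x(t,x,u_*(t))\|\le\|A(t)\|+C_0\gamma$ and
$\|\varphi_u\|\le C_0$. Varying first $x$ and then $u$, we obtain
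\begin{equation}\label{diffineq}
\|\dot\xi_\eps\|\le\big(\|A\|+C_0\gamma\big)\|\xi_\eps\|+\eps C_0N
\end{equation}
as long as $\nu\|\xi_\eps\|<\gamma$. Since $\xi_\eps(0)=0$, Gronwall's inequality and
(\ref{mean}) yield
\begin{equation}\label{xbound}
\|\xi_\eps(t)\|\le\eps C_0N\int_0^te^{1+b(t-s)}\,ds\le\eps Ke^{bt}.
\end{equation}
In particular $\nu\|\xi_\eps\|\le\eps K<\gamma$. The solution thus stays away from the
boundary of the tube, so it extends to $\R_+$ and satisfies (\ref{xbound}) there.

The pair $(x_\eps,u_\eps)$ is a process because $|f|\le L$. It belongs to $\Anu$ because
$b<a$. In case (ii) it belongs to $\Aadm$, because $\xi_\eps$ and $\dot\xi_\eps$ are
$O(e^{bt})$ by (\ref{xbound}) and (\ref{diffineq}), and $2b<a$. Finally,
$\|\xi_\eps\|_{\infty,\nu}\le\eps K$ and $\|u_\eps-u_*\|_{L_\infty}\le\eps N$. In both cases,
therefore, $J(x_\eps,u_\eps)\ge J(x_*,u_*)$ for all small $\eps$.

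\medskip\noindent{\bf Step 4: The variational inequality.}
We suppress the arguments $p(t)$ and $\lambda_0=1$ of $H$, and set
\[
R_\eps(t)=H\big(t,x_\eps(t),u_\eps(t)\big)-H[t]-\big\langle H_x[t],\xi_\eps(t)\big\rangle .
\]
For fixed $t$ we have $\xi_\eps(t)=O(\eps)$ by (\ref{xbound}). Since $H$ is differentiable in
$(x,u)$, it follows that $R_\eps(t)/\eps\to\langle H_u[t],w(t)\rangle$ as $\eps\to0^+$.

By (A$_2$) and (\ref{pbound}), on the tube we have $\|H_x\|\le(C_0M+\omega L)\nu$ and
$\|H_u\|\le C_0M\nu+\omega L$. The mean value theorem and (\ref{xbound}) now give the
integrable majorant
\[
|R_\eps(t)|/\eps\le(2K+N)\big(C_0Me^{-(a-b)t}+\omega(t)L(t)\big).
\]

The adjoint equation says $\dot p=-H_x[t]$. With the definition of $H$, this gives
\[
\omega(t)\big(f(t,x_\eps(t),u_\eps(t))-f[t]\big)
=\frac{d}{dt}\langle p(t),\xi_\eps(t)\rangle-R_\eps(t).
\]
The product $\langle p,\xi_\eps\rangle$ vanishes at $t=0$ and is $O(e^{-(a-b)t})$. Hence, for
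small $\eps$,
\[
\int_0^\infty R_\eps(t)\,dt=J(x_*,u_*)-J(x_\eps,u_\eps)\le0 .
\]
Dividing by $\eps$ and applying dominated convergence, we arrive at
\begin{equation}\label{intvi}
\int_0^\infty\big\langle H_u[t],v(t)-u_*(t)\big\rangle\,dt\le0
\qquad\text{for all }v\in L_\infty(\R_+,U).
\end{equation}

For $u\in U$ let $E_u=\{t\,|\,\langle H_u[t],u-u_*(t)\rangle>0\}$. Choose $v=u$ on $E_u$ and
$v=u_*$ elsewhere. Then (\ref{intvi}) shows that $E_u$ is a null set. Let $u$ run through a
countable dense subset of $U$. Outside the union of the corresponding sets $E_u$, inequality
(\ref{vi}) holds for all $u\in U$ by continuity. This proves (b) and Theorem~\ref{main}.
\hfill$\blacksquare$

\subsection{On the normal form}

In \cite[Theorem~3.7]{T}, the value $\lambda_0=1$ and formula (\ref{cauchy}) are derived
under an additional condition (S) on the dependence of trajectories on their initial values.
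Under the hypotheses of Theorem~\ref{main}, the proof above gives both without that
condition.

This does not conflict with the abnormal problem in \cite[Beispiel~3.5]{T}. There
$\dot x=u^2+x$ and $a<1$. Thus $A\equiv1$ and $q=1/a>1$, so that example does not in fact
satisfy the contraction condition.

\section{The problem with state constraints}

Theorem~\ref{main} makes no assertion about constraints $g_j(t,x(t))\le0$. These are the
subject of \cite[Theorem~4.1]{T}, where the gradients $g_{jx}$ are bounded. That statement
has nonnegative measures $\mu_j$ on the active sets $T_j\subseteq[0,\infty]$ as further
multipliers, and its adjoint equation is
\[
p(t)=\int_t^\infty H_x\big(s,x_*(s),u_*(s),p(s),\lambda_0\big)\,ds
-\sum_j\int_t^\infty\nu(s)g_{jx}\big(s,x_*(s)\big)\,d\mu_j(s).
\]
Conditions (\ref{trans}) and (\ref{vi}) are retained. The quantities $\lambda_0$, $p$, the
$\mu_j$ and a vector $l_0$, which equals $p(0)$ in the proof, must not all vanish. There are
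two possibilities.

Suppose that $\infty$ is counted as a point of some $T_j$. This is always so for the weighted
constraints $\nu g_j\le0$ used in the proof in \cite{T}. Take $\mu_j=\delta_\infty$ and all
other multipliers zero. Since $\nu g_{jx}$ vanishes at infinity, every condition holds,
whether or not the process is optimal. Multipliers of this kind are noted for a particular
problem in \cite[Section~5]{T}.

If $\infty$ belongs to no $T_j$, the assertion can fail. Add the constraints $\pm x-1\le0$ to
Example~\ref{counter}. Every feasible trajectory is then bounded, so $(0,0)$ is a global
minimum. The active sets are empty, so the measures vanish, and $p=0$, $\lambda_0=0$ follow
as before.

\section{Remarks}

In \cite{T} the condition $q<1$ serves to invert an integral operator on $C_0(\nu)$. Here it
enters only through (\ref{mean}), which says that perturbations grow at a rate of at most
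about $aq$. They remain in $C_0(\nu)$ if this rate is below $a$, and in $W^1_2(\nu)$ if it is
below $a/2$. This accounts for the two cases of Theorem~\ref{main}.

The proof differentiates no map between function spaces, and it does not even need the
convergence of $\xi_\eps/\eps$. The adjoint equation cancels the term that is linear in
$\xi_\eps$, so the bound (\ref{xbound}) is enough. The linearized state equation and the
Lebesgue point arguments of proofs by needle variations are therefore avoided as well.

For unweighted minima, Example~\ref{counter} with large $a$ shows that no positive upper
bound on $q$ is sufficient. Integrability of $A$ is a sufficient additional hypothesis.

\begin{remark}
Let (A$_0$)--(A$_2$) hold, with $q<1$ and $\int_0^\infty\|A\|\,dt<\infty$. Then the
conclusions of Theorem~\ref{main} hold for an unweighted weak local minimum in $\Aadm$.

Steps 1 and 2 are unchanged. In Step 3, take $v=u_*$ outside a bounded interval. As long as
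$\|\xi_\eps\|<\gamma$, assumption (A$_2$) gives
\[
\|\dot\xi_\eps\|\le\big(\|A\|+C_0\gamma\nu\big)\|\xi_\eps\|+\eps C_0\|w\| .
\]
The functions $\|A\|+C_0\gamma\nu$ and $\|w\|$ are integrable over $\R_+$. Hence
$\|\xi_\eps(t)\|\le\eps K'$ with $K'$ independent of $t$ and $\eps$, and $\dot\xi_\eps$ is
bounded. For small $\eps$, the pair $(x_\eps,u_\eps)$ thus exists on $\R_+$, belongs to
$\Aadm$, and is a competitor in the unweighted sense. Step 4 now applies with $b=0$ and
$K=K'$, using the sets $E_u\cap[0,j]$, $j=1,2,\dots$, in place of $E_u$. \hfill$\square$
\end{remark}

\end{document}
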